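# When Small Plans Distinguish Bayes Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two sets of probability tables for a dynamic Bayes net with $n$ binary nodes and $r$ actions, we ask how large a plan must be if its two success probabilities are to differ. We show that whenever an action sequence of length $h$ has this property, so does a randomized hierarchy of macros of size polynomial in $n$, $r$ and $\log h$. The hierarchy can be drawn at random without looking at the tables. Plans that observe the state can also be compressed, using one additional bit of memory. If each node fails to update with probability $\delta$, then a distinguishing action sequence can be replaced by a *deterministic* macro plan of polynomial size, for all but finitely many $\delta$. These results preserve the existence of a difference; preserving its magnitude can require exponential size. The same method gives succinct hitting sets of logarithmic width for read-once oblivious algebraic branching programs in lexicographic variable order over infinite fields, where the previous bound was quadratic.

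Subarea: *belief networks*.

Keywords: *Bayes nets, stochastic planning, model equivalence, macros, polynomial identity testing*.

## 1 Introduction

Two experts who agree on the structure of a medical or industrial process will seldom supply the same probabilities for it. Reconciling their tables is expensive, and a planner has no reason to do so if every plan succeeds equally often under both. Dekhtyar, Goldsmith and Pearce [7] studied the complexity of such comparisons for a given planning algorithm. They remarked that the comparison could instead range over all plans, and that its difficulty might then depend on how complicated the plans are allowed to be. We take up the question behind that remark:

> If some plan distinguishes two Bayes nets, must a small plan distinguish them?

A net with $n$ binary nodes has $2^n$ states. The theory of probabilistic automata shows that a shortest distinguishing action sequence has length less than $2^{n+1}$ [18, 20], and exponential length can be necessary. Planners write long sequences compactly by means of *macros*, which are named subplans that call other subplans. Compact macro plans are known for special classes of domains [11, 13], but not for planning in general [4]. Indeed, Section 3 exhibits nets for which every distinguishing sequence needs exponentially many macros.

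We show that a little randomness, supplied either by the plan or by the system, removes this obstacle for every pair of nets. Let $r$ be the number of actions.

1. **Randomized plans (Theorem 1).** If an action sequence of length $h$ distinguishes the nets, then a random hierarchy of macros of size polynomial in $n$, $r$ and $\log h$ does so with high probability. At the shortest distinguishing horizon, $n+1$ lotteries per level suffice, and $n-1$ can be necessary.

2. **Plans that observe (Theorem 2).** If a history-dependent plan of horizon $h$ distinguishes the nets, then so does a randomized macro plan of size polynomial in $n$, $r$ and $\log h$. It observes the same nodes and retains one bit about its observations.

3. **Deterministic plans (Theorem 3).** Suppose that an action sequence distinguishes the nets, and let each node fail to update with probability $\delta$. Then one deterministic macro plan of size polynomial in $n$ and $r$ distinguishes the resulting nets for all but finitely many $\delta$.

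None of these theorems restricts the graph or the tables. All three concern exact equivalence, which is tolerance $\theta=0$ in the notation of [7]. They bound the size of a plan's description. The plan may still run for exponentially many steps, and the difference it produces may be very small. Proposition 2 shows that preserving a constant difference can require exponential size.

The main tool is a rank inequality (Lemma 1). If a nonzero polynomial in a sequence of vectors vanishes whenever those vectors span fewer than $k$ dimensions, then its ranks across the cuts of the sequence sum to at least $2^k$. Applied to a system with $2^n$ states, it says that about $n$ mixtures of the available actions detect a difference whenever the actions themselves do. We apply it once at every time scale.

Section 2 fixes notation, and Section 3 gives two examples that limit what can be proved. Sections 4 and 5 treat randomized and deterministic plans. Section 6 derives a randomized polynomial-time equivalence test for nets made of small subnetworks with unreliable updates. Section 7 applies the rank inequality to a question of Forbes, Shpilka and Volk [10]. Section 8 reviews earlier work.

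## 2 Definitions

**Definition 1** *A* net *has $n$ binary nodes, a set $A$ of $r$ actions, and a set $\mathcal F\subseteq\{0,1\}^n$ of goal states. For each action and node, a table gives the distribution of the node's next value as a function of the current values of its parents. Given the current state, the nodes are updated independently. We write $P_a$ for the resulting $2^n\times 2^n$ transition matrix of action $a$.*

Throughout, $B_1$ and $B_2$ have the same nodes, actions and goal states, and $s$ is a start state. For a plan $\pi$ that performs $h$ actions, let $Succ(\pi,B,s)$ be the probability that the final state is a goal. Put
$$gap(\pi)=Succ(\pi,B_1,s)-Succ(\pi,B_2,s).$$
We say that $\pi$ *distinguishes* the nets from $s$ if $gap(\pi)\neq0$.

Theorems 1–3 use only the transition matrices. By making goal states absorbing, they therefore apply also to the probability of reaching a goal *within* $h$ steps.

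Let $M_a$ be the block diagonal matrix formed from the two transition matrices of action $a$. Let $\alpha=(e_s,-e_s)$ be a row vector and $\beta=(1_{\mathcal F},1_{\mathcal F})$ a column vector. These have dimension $2^{n+1}$, and
$$gap(a_1\cdots a_h)=\alpha M_{a_1}\cdots M_{a_h}\beta. \tag{1}$$

**Definition 2** *A* macro plan *is a list of macros, one of which is designated for execution. Each macro is one of the following:*

- *an action, which has duration 1;*
- *the concatenation of two earlier macros, whose durations add;*
- *a* lottery, *that is, a probability distribution over earlier macros of equal duration, sampled afresh at every call.*

*The* size *of the plan is the total number of occurrences of actions and macros in these definitions. The plan is* deterministic *if it has no lotteries.*

Each macro has a matrix. Concatenation multiplies matrices, and a lottery takes their convex combination. Equation (1) remains true for sequences of macros.

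**Definition 3** *A* hierarchy of width $k$ *for horizon $h\ge1$ has $k$ lotteries at each level $j=0,\ldots,\lfloor\log h\rfloor$. Those of level 0 are lotteries over $A$. Those of level $j+1$ are lotteries over the $k^2$ concatenations of two lotteries of level $j$.*

*The plan $\pi_h$ reads the binary digits of $h$, most significant first. Whenever the digit of $2^j$ is 1, it calls the first lottery of level $j$.*

*The hierarchy is* drawn with precision $K$ *if, in each lottery with $q$ options, the first $q-1$ probabilities are chosen uniformly from $\{1/(qK),\ldots,K/(qK)\}$, with all choices independent. The last option receives the remaining probability.*

Logarithms are to base 2. A lottery of level $j$ has duration $2^j$, so $\pi_h$ has duration $h$. Its size is $O(rk+k^3\log 2h)$.

We use two standard facts about polynomials. Over an infinite field, finitely many nonzero polynomials have a common point at which none vanishes; over $\mathbf R$, every nonempty open set contains such a point. Also, a nonzero polynomial of total degree $d$ vanishes with probability at most $d/K$ when each variable is drawn independently and uniformly from a set of $K$ values (the Schwartz–Zippel lemma [19]).

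## 3 Examples

Our first example is a control panel with several switches and an indicator. One expert believes that the indicator records the parity of the order in which the switches were closed. The other believes that it is noise.

**Proposition 1** *For every $n\geq3$ there are nets on $n$ nodes that an action sequence distinguishes, but that no hierarchy of width less than $n-1$ distinguishes at any horizon.*

**Proof** Let $m=n-1$. The nodes are switches $x_1,\ldots,x_m$ and a sign. Initially all switches are 0 and the sign is positive. The goal is that all switches are 1 and the sign is positive.

Action $i$ sets $x_i$ to 1 and leaves the other switches alone. In $B_1$, if $x_i$ was 0, the sign is multiplied by $(-1)^{x_{i+1}+\cdots+x_m}$. If $x_i$ was already 1, the sign is redrawn uniformly. In $B_2$, every action redraws the sign uniformly.

A sequence that is a permutation of the actions has gap equal to half the sign of that permutation. Every other sequence has gap 0. Hence a sequence of lotteries $z_1,\ldots,z_h$ over the actions has gap $\frac12\det(z_1,\ldots,z_m)$ if $h=m$, and gap 0 otherwise.

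The plan $\pi_h$ is a mixture of sequences of level 0 lotteries. If there are fewer than $m$ such lotteries, each determinant has a repeated column. □

Our second example is a lock with a very long combination. One expert believes that the lock works, and the other believes that it is jammed.

**Proposition 2** *For every $n\geq3$ there are nets on $n$ nodes, with two actions, deterministic tables and at most two parents per node, with the following properties. Some action sequence has gap 1, and every macro plan with gap $\theta>0$ has size at least $\theta(2^{n-1}-n)/n$. In particular, every deterministic macro plan that distinguishes them has size at least $(2^{n-1}-n)/n$.*

**Proof** Let $m=n-1$, and let $\xi$ generate the multiplicative group of $GF(2^m)$. We use $m$ nodes to hold an element $x$ in the basis $1,\xi,\ldots,\xi^{m-1}$, and one node as an error bit. Let $\lambda(x)$ be the first coordinate of $x$.

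The actions are 0 and 1, and both replace $x$ by $\xi x$. In $B_1$, action $a$ sets the error bit if $a\neq\lambda(x)$, and otherwise leaves it unchanged. In $B_2$, every action sets it. The start state has $x=1$ and no error. The goal has $x=\xi^{-1}$ and no error.

The gap is 1 on the words $\lambda(1)\lambda(\xi)\cdots\lambda(\xi^{t-1})$ with $t\equiv-1\pmod{2^m-1}$, and is 0 on all other words. The map $x\mapsto(\lambda(x\xi^j))_{0\le j<m}$ is injective. Each word with gap 1 therefore has at least $2^m-m-1$ distinct substrings of length $m$.

A macro plan has a fixed duration, so a plan with gap $\theta$ produces one such word $w$ with probability $\theta$. Call a word *heavy* for a macro if the macro produces it with probability at least $\theta$. Each macro has at most $1/\theta$ heavy words. A heavy word of a lottery is heavy for one of its options. A heavy word of a concatenation splits into heavy words of its two parts.

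Follow a substring of $w$ of length $m$ down through the macros. Since $m\geq 2$, it eventually crosses the junction in a heavy word of some concatenation. Each such heavy word accounts for at most $m-1$ substrings. If the plan has size $z$, it follows that $2^m-m-1\le z(m-1)/\theta$. □

## 4 Detecting Disagreement with Randomized Plans

We begin with the rank inequality. Let $Z$ be a finite-dimensional vector space over an infinite field $\mathbf K$, and let $F:Z^h\to\mathbf K$ be a polynomial.

**Definition 4** *For $0\le i\le h$, let $\operatorname{rank}_iF$ be the rank of the matrix whose rows are indexed by $(z_1,\ldots,z_i)\in Z^i$, whose columns are indexed by $(z_{i+1},\ldots,z_h)\in Z^{h-i}$, and whose entries are $F(z_1,\ldots,z_h)$. Put*
$$\|F\|=\sum_{i=0}^h\operatorname{rank}_iF.$$
*If $F\ne0$, let $\kappa(F)$ be the least dimension of a linear subspace $U\subseteq Z$ such that $F$ is not identically zero on $U^h$.*

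**Lemma 1** *If $F\neq0$, then $\|F\|\geq2^{\kappa(F)}$.*

**Proof** We use induction on $h$. Write $\kappa=\kappa(F)$. The claim is immediate if $\kappa=0$, which covers $h=0$.

Let $\kappa\geq1$. Restricting $F$ to a subspace that witnesses $\kappa(F)$ preserves $\kappa$ and does not increase $\|F\|$. We may therefore assume that $\dim Z=\kappa$. Then $F$ vanishes on $H^h$ for every hyperplane $H$ of $Z$.

Choose $c,c'\in Z$ such that the polynomials
$$E=F(\,\cdot\,,\ldots,\cdot\,,c)\qquad\text{and}\qquad E'=F(c',\cdot\,,\ldots,\cdot\,)$$
on $Z^{h-1}$ are nonzero. Their matrices are submatrices of those of $F$, so $\|E\|\le\|F\|$ and $\|E'\|\le\|F\|$. If $\kappa(E)=\kappa$ or $\kappa(E')=\kappa$, the induction hypothesis finishes the proof.

Otherwise each of $E,E'$ is nonzero on the image of some linear map $\Lambda:\mathbf K^{\kappa-1}\to Z$. Thus, for suitable fixed vectors $y_i$ and $y'_i$, both
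$$E(\Lambda y_1,\ldots,\Lambda y_{h-1})\qquad\text{and}\qquad E'(\Lambda y'_1,\ldots,\Lambda y'_{h-1})$$
are nonzero polynomials in the entries of $\Lambda$. Choose one $\Lambda$ at which neither vanishes, and a hyperplane $H$ containing its image. The restrictions $G$ and $G'$ of $E$ and $E'$ to $H^{h-1}$ are both nonzero.

If $G$ is nonzero on $U^{h-1}$, then $F$ is nonzero on $(U+\mathbf Kc)^h$. Hence $\kappa(G)\geq\kappa-1$, and likewise $\kappa(G')\geq\kappa-1$. By induction, $\|G\|$ and $\|G'\|$ are each at least $2^{\kappa-1}$.

For $0<i<h$, consider the following part of the matrix that defines $\operatorname{rank}_iF$:

| | columns $H^{h-i-1}\times\{c\}$ | columns $H^{h-i}$ |
|---|---|---|
| rows $H^i$ | matrix of $G$ at cut $i$ | $0$ |
| rows $\{c'\}\times H^{i-1}$ | arbitrary | matrix of $G'$ at cut $i-1$ |

The upper right block is zero because $F$ vanishes on $H^h$. Consequently
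$$\operatorname{rank}_iF\geq\operatorname{rank}_iG+\operatorname{rank}_{i-1}G'.$$
At the two ends, $\operatorname{rank}_0F=\operatorname{rank}_0G=1$ and $\operatorname{rank}_hF=\operatorname{rank}_{h-1}G'=1$. Summing over $i$ gives $\|F\|\geq\|G\|+\|G'\|\geq2^\kappa$. □

The $k\times k$ determinant, as a function of its columns, attains equality. Its rank at cut $i$ is $\binom ki$ [16].

For a product of $\sigma\times\sigma$ matrices, the rank at each cut is at most $\sigma$. At the first nonzero length, even the sum of these ranks is at most $\sigma$.

**Lemma 2** *Let $\Sigma$ be a finite alphabet, let $M_a$ for $a\in\Sigma$ be $\sigma\times\sigma$ matrices, and put $M(z)=\sum_a z_aM_a$. For a row vector $\alpha$ and a column vector $\beta$, let*
$$F(z_1,\ldots,z_h)=\alpha M(z_1)\cdots M(z_h)\beta.$$
*If $\alpha M_{a_1}\cdots M_{a_\ell}\beta=0$ for all words of length $\ell<h$, then $\|F\|\le\sigma$. If in addition $F\neq0$, then $h<\sigma$.*

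**Proof** At each cut $i$, choose prefixes of length $i$ and suffixes of length $h-i$ that give an invertible submatrix of order $\operatorname{rank}_iF$. Form a square matrix of order $\|F\|$ from all the chosen prefixes and all the chosen suffixes. Its entry for a prefix and a suffix is $\alpha$, times the product of the matrices $M(z)$ along both, times $\beta$. This matrix has rank at most $\sigma$.

If $i<j$, a prefix from cut $i$ and a suffix from cut $j$ have total length less than $h$, so their entry is zero. The matrix is thus block triangular with invertible diagonal blocks, and $\|F\|\le\sigma$. If $F\ne0$, each of the $h+1$ ranks is at least 1. □

**Theorem 1** *Suppose that an action sequence of length $h$ distinguishes $B_1$ and $B_2$ from $s$. Assume one of the following:*

1. *$k\geq n+1+\log(h+1)$;*
2. *$k\geq n+1$, and no shorter action sequence distinguishes the nets from $s$.*

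*If a hierarchy of width $k$ is drawn with precision $K$, then $\pi_h$ distinguishes the nets from $s$ with probability at least $1-2h/K$.*

**Proof** We first show that some choice of lottery probabilities gives $gap(\pi_h)\neq0$.

Let $h_j=\lfloor h/2^j\rfloor$. Let $\Sigma_0=A$, and for $j\ge1$ let $\Sigma_j$ be the set of concatenations of two lotteries of level $j-1$. Let $t_j$ be the final part of $\pi_h$ contributed by the digits of $2^{j-1},\ldots,2^0$. Its duration is $h-2^jh_j$. We choose the probabilities one level at a time, maintaining the following assertion.

> $(I_j)$ The levels below $j$ have been fixed, and some word of length $h_j$ over $\Sigma_j$, followed by $t_j$, has nonzero gap.

Assertion $(I_0)$ is the hypothesis. Suppose that $(I_j)$ holds and $j\le\lfloor\log h\rfloor$. Absorb the matrix of $t_j$ into $\beta$, and form the multilinear polynomial $F$ of Lemma 2 for the alphabet $\Sigma_j$ and the length $h_j$. By $(I_j)$, it is nonzero.

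In case 1, we have $\|F\|\le2^{n+1}(h+1)\le2^k$. In case 2, a word of length less than $h_j$ followed by $t_j$ is a mixture of action sequences shorter than $h$, so its gap is zero. Lemma 2 then gives $\|F\|\le2^{n+1}\le2^k$.

By Lemma 1, $F$ is nonzero on a subspace spanned by $k$ vectors. By multilinearity, there are indices $u_1,\ldots,u_{h_j}\in\{1,\ldots,k\}$ such that
$$F(v_{u_1},\ldots,v_{u_{h_j}})$$
is a nonzero polynomial in $v_1,\ldots,v_k\in\mathbf R^{\Sigma_j}$. It is therefore nonzero at some vectors with positive entries. Since it is homogeneous in each $v_i$, we can normalize these to probability vectors. Take them as the lotteries of level $j$.

We now have a word of length $h_j$ in these lotteries which, followed by $t_j$, has nonzero gap. If $h_j$ is even, then $t_{j+1}=t_j$. If $h_j$ is odd, renumber the lotteries of level $j$ so that the word ends with the first one; this lottery followed by $t_j$ is $t_{j+1}$. In either case the remaining word has length $2h_{j+1}$. Grouping its letters in pairs proves $(I_{j+1})$.

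For $j=\lfloor\log h\rfloor+1$ we have $h_j=0$ and $t_j=\pi_h$. Thus $gap(\pi_h)$ is a nonzero polynomial in the freely chosen probabilities of Definition 3. The matrix of a lottery of level $j$ has degree at most $2^{j+1}-1$ in these probabilities. The gap therefore has degree at most $2h$, and the Schwartz–Zippel lemma completes the proof. □

In case 2, Lemma 2 gives $h<2^{n+1}$. Hence any two nets that an action sequence distinguishes are distinguished by a macro plan of size $O(rn+n^4)$. By Proposition 1, the width $n+1$ cannot be reduced by more than 2.

Since the hierarchy is drawn without reference to the nets, one plan can serve for all of them.

**Corollary 1** *Fix an encoding of pairs of nets. For all $n,r,h,b$ there is a single macro plan $\pi$, written with a number of bits polynomial in $n,r,b$ and $\log h$, with the following property. For every pair with $n$ nodes and $r$ actions that is encoded in at most $b$ bits, and every start state, $gap(\pi)=0$ if and only if every action sequence of length $h$ has gap 0.*

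**Proof** There are fewer than $2^{b+1}$ pairs, and there are $2^n$ start states. Apply case 1 of Theorem 1 with $K=2^{b+n+3}h$, and take a union bound. For the other direction, $\pi_h$ is a mixture of action sequences of length $h$. □

The proof of Theorem 1 took linear combinations of the available letters. For the next two theorems, the letters must stay within a nonlinear family. The following lemma permits this at the cost of a further logarithmic factor.

**Lemma 3** *Let $M(z)$ be a $\sigma\times\sigma$ matrix whose entries are real polynomials in a vector $z$. Suppose that $h\ge1$ and that $\alpha M(z_1)\cdots M(z_h)\beta$ is a nonzero polynomial. Put $k=1+\lfloor\log\sigma\rfloor\lceil\log h\rceil$. Then there is $u\in\{1,\ldots,k\}^h$ such that*
$$\alpha M(z_{u_1})\cdots M(z_{u_h})\beta$$
*is a nonzero polynomial in $z_1,\ldots,z_k$.*

**Proof** We use induction on $L=\lceil\log h\rceil$, for all $\alpha$ and $\beta$ at once. The case $L=0$ is immediate. For $L\ge1$, split the product into two nonempty parts of length at most $2^{L-1}$, and put $k'=1+\lfloor\log\sigma\rfloor(L-1)$.

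Temporarily fix the variables of the second part so that the polynomial remains nonzero, and absorb that part into $\beta$. Induction gives a pattern $u'$ for the first part. Now release the second part, fix the $k'$ variables of the first so that the polynomial remains nonzero, and absorb the first part into $\alpha$. Induction gives a pattern $u''$ for the second part. Writing $M_u$ for the product along a pattern $u$, we obtain a nonzero polynomial
$$\Phi(X,Y)=\alpha M_{u'}(X)\,M_{u''}(Y)\beta$$
in $X=(x_1,\ldots,x_{k'})$ and $Y=(y_1,\ldots,y_{k'})$.

For $T\subseteq\{1,\ldots,k'\}$, let $E_T$ be the linear space of pairs $(X,Y)$ with $x_i=y_i$ for all $i\notin T$. Choose a minimal $T$ such that $\Phi$ is not identically zero on $E_T$.

For $I\subseteq T$, let $X^I$ be $X$ with $x_i$ replaced by $y_i$ for every $i\in I$. The map $(X,Y)\mapsto(X^I,X^{T\setminus I})$ exchanges $x_i$ and $y_i$ for $i\in I$, so it is a linear bijection of $E_T$. We can therefore fix a point of $E_T$ at which
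$$\Phi(X^I,X^{T\setminus I})\neq0\qquad\text{for all } I\subseteq T.$$

If $I\ne J$, then $X^I$ and $X^{T\setminus J}$ agree outside $T$, and they also agree at every index in the symmetric difference of $I$ and $J$. By the minimality of $T$, we have $\Phi(X^I,X^{T\setminus J})=0$. These values, indexed by $I$ and $J$, thus form an invertible diagonal matrix of order $2^{|T|}$. By the form of $\Phi$, its rank is at most $\sigma$. Hence $|T|\le\lfloor\log\sigma\rfloor$.

On $E_T$, the polynomial $\Phi$ is nonzero and involves only $k'+|T|\le k$ distinct vectors. □

Now let $O$ be a set of nodes whose values the controller sees before every action. An *observing plan* chooses each action, possibly at random, as a function of the whole history of observations and actions. When $O$ contains every node, this includes the mappings from states to actions considered in [7].

**Definition 5** *Fix a default action $a_0$, and give the controller one bit of memory, a flag that is initially raised. A* reflex *consists of numbers $x_{v,b}\in[0,1]$ for $v\in O$ and $b\in\{0,1\}$, and a lottery $y$ over $A$. On observing $o$, it keeps a raised flag raised with probability $\prod_{v\in O}x_{v,o_v}$, and otherwise lowers it. A lowered flag stays lowered. The reflex then draws an action from $y$ if the flag is raised, and performs $a_0$ if it is not.*

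**Theorem 2** *If an observing plan of horizon $h$ distinguishes $B_1$ and $B_2$ from $s$, then so does a macro plan of duration $h$ whose basic steps are reflexes. The macro plan and its reflexes can be written with a number of bits polynomial in $n$, $r$ and $\log h$.*

**Proof** We first show that some sequence of $h$ reflexes has nonzero gap. Suppose that none does.

For a history $u=(o_1,a_1,\ldots,o_t,a_t)$, consider running the action sequence $a_1\cdots a_ta_0^{h-t}$. Let $d(u)$ be the difference, between the two nets, in the probability that the first $t$ observations are $o_1,\ldots,o_t$ and the final state is a goal. Let $\rho_u$ be the following sequence of reflexes. At step $i\le t$, it keeps the flag raised exactly when it sees $o_i$, and its lottery selects $a_i$. At later steps, its lottery selects $a_0$.

Let $u'$ be $u$ with its last action replaced by $a_0$. The plans $\rho_u$ and $\rho_{u'}$ act identically unless the first $t$ observations are $o_1,\ldots,o_t$. Hence
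$$d(u)-d(u')=gap(\rho_u)-gap(\rho_{u'})=0.$$

Let $\pi$ be a deterministic observing plan, and let $\pi^t$ follow $\pi$ for $t$ steps and then repeat $a_0$. The difference $gap(\pi^t)-gap(\pi^{t-1})$ is the sum of $d(u)-d(u')$ over the histories $u$ of length $t$ that are consistent with $\pi$. It is therefore zero. Since $\pi^0$ is a sequence of reflexes, we get $gap(\pi)=gap(\pi^0)=0$. Every randomized observing plan of finite horizon is a mixture of deterministic ones, so this contradicts the hypothesis.

Now adjoin the flag to the state. A reflex acts on the two enlarged systems by a matrix of order $2^{n+2}$. Its entries are polynomials of degree at most $n+1$ in the numbers $x_{v,b}$ and the first $r-1$ probabilities of $y$. By Lemma 3, there is a pattern of length $h$ in
$$k_0=1+(n+2)\lceil\log h\rceil$$
reflexes whose gap is a nonzero polynomial in their parameters. Its degree is at most $(n+1)h$. It is therefore nonzero at some point whose coordinates lie in $\{1/(rK),\ldots,K/(rK)\}$, where $K=(n+1)h+1$. Every such point describes $k_0$ valid reflexes.

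Regard these reflexes as the actions of two systems with $2^{n+1}$ states, and apply case 1 of Theorem 1 with precision $4h$. □

## 5 Detecting Disagreement with Deterministic Plans

Proposition 2 shows that the lotteries in Theorem 1 cannot simply be removed. Its lock, however, responds to every action without fail. We now show that an arbitrarily small chance of not responding can take the place of the lotteries.

**Definition 6** *A* slowdown *of a net $B$ is a family of systems $B^\varepsilon$, for $0\le\varepsilon\le1$, whose transition matrices have entries that are polynomials in $\varepsilon$ of degree at most $n$. At $\varepsilon=1$ the matrices are those of $B$, and at $\varepsilon=0$ they are all the identity.*

In the *nodewise slowdown*, each node independently follows its table with probability $\varepsilon$, and keeps its old value with probability $\delta=1-\varepsilon$. This changes the graph only by making each node depend on its own previous value. Another slowdown lets the entire action fail with probability $1-\varepsilon$.

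**Theorem 3** *There is a randomized algorithm that, given only $n$ and $r$, outputs a deterministic macro plan $w$ in time polynomial in $n$ and $r$, with the following property. Let $B_1^\varepsilon$ and $B_2^\varepsilon$ be slowdowns, and suppose that for at least one $\varepsilon$ some action sequence distinguishes them from $s$. Then, with probability at least $3/4$, the plan $w$ distinguishes them from $s$ for all but finitely many $\varepsilon$.*

**Proof** Put $\sigma=2^{n+1}$, $d=n\sigma$ and $D=d\sigma$. By Lemma 2, some action sequence of length less than $\sigma$ has a gap that is a nonzero polynomial in $\varepsilon$. Its degree is less than $d$. Fix $i<d$ such that its coefficient of $\varepsilon^i$ is nonzero. For any action sequence, call the coefficient of $\varepsilon^i$ in its gap its *value*. It suffices to produce a plan with nonzero value.

We work over the ring $R=\mathbf R[\varepsilon]/(\varepsilon^d)$. The module $R^\sigma$ is a real vector space of dimension $D$, and the matrices $M_a(\varepsilon)$ act linearly on it. The value of a sequence therefore has the form (1), with real matrices of order $D$.

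Any product $g$ of the matrices $M_a(\varepsilon)$ is congruent to $I$ modulo $\varepsilon$. Hence $(g-I)^d=0$ over $R$, and for every integer $e\geq0$,
$$g^e=\sum_{j<d}\binom ej(g-I)^j.$$
The right side is a polynomial in $e$ of degree less than $d$. We use it to define $g^e$ for real $e$.

Let $k=1+(n+1)\lfloor\log D\rfloor$, and let $K$ be the least power of 2 that is at least $8(n+1)D\max(r,k)$. The algorithm starts with the list of actions and performs $n+1$ rounds. Given a list of macros $g_1,\ldots,g_q$, define
$$M(z)=g_1^{e_1}\cdots g_q^{e_q}\;g_1^{e_{q+1}}\cdots g_q^{e_{2q}},\qquad z=(e_1,\ldots,e_{2q}).$$
A round draws $z_1,\ldots,z_k$ independently and uniformly from $\{1,\ldots,K\}^{2q}$, and replaces the list by $M(z_1),\ldots,M(z_k)$. The output $w$ is the first macro of the last list.

By repeated squaring, each new macro needs $O(q\log K)$ concatenations. Since $k=O(n^2)$ and $\log K=O(n+\log r)$, the size and the running time are polynomial.

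Suppose that, at the start of a round, some word of length $\ell$ in the current macros has nonzero value, where $1\le\ell\le\sigma$. Every $g_a$ and every product $g_ag_b$ equals $M(z)$ for some vector $z$ of zeros and ones. So, with $\ell'=\lceil\ell/2\rceil$, the value of $M(z_1)\cdots M(z_{\ell'})$ is a nonzero polynomial.

By Lemma 3, this polynomial remains nonzero along some pattern that uses only $k$ vectors. Its degree is less than $2qd\ell'\le2qD$. Thus, except with probability at most $2qD/K\le1/(4(n+1))$, some word of length $\ell'$ in the new macros has nonzero value.

If the first $n$ rounds succeed, then $\ell\le2$ at the start of the last round. In that round $\ell'=1$, and we can take the pattern to consist of $z_1$ alone. The probability that any round fails is at most $1/4$. □

## 6 Easier Cases

Dekhtyar, Goldsmith and Pearce [7] asked for useful classes of nets and plans for which equivalence is tractable. They considered nets that fall into small disjoint subnetworks, with a given plan and a goal involving few nodes. Theorem 3 lets us treat goals involving every subnetwork, and all action sequences at once.

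Call a pair of nets *factored* if their nodes have a common partition into subnetworks of $O(\log n)$ nodes, with no edges between different subnetworks, and the goal is a conjunction of one condition on each subnetwork. All subnetworks respond to the same action. We assume that the tables are rational and that the tables and conditions are listed explicitly.

Without a slowdown, deciding whether some action sequence distinguishes a factored pair from a given state is PSPACE-hard. To see this, take an instance of the intersection problem for deterministic finite automata [14], padding with idle nodes if necessary. Let $B_1$ run one automaton in each subnetwork, and let the goal be that all of them accept. Let every action of $B_2$ move the first subnetwork to a rejecting state. A nonempty word distinguishes the nets exactly when every automaton accepts it.

**Corollary 2** *Given a factored pair and a start state, the problem of deciding whether their nodewise slowdowns have gap 0 for every action sequence and every $\varepsilon$ is in* coRP.

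**Proof** Draw $w$ as in Theorem 3. Because $w$ is deterministic, the subnetworks evolve independently under it. Its success probability in each net is thus the product of its success probabilities in the subnetworks.

Each subnetwork has polynomially many states, and each concatenation in $w$ costs one matrix multiplication per subnetwork. Hence we can construct, in polynomial time, an arithmetic circuit in the variable $\varepsilon$ that computes $gap(w)$. Rational constants are handled by carrying numerators and denominators separately.

If all gaps vanish, this circuit computes the zero polynomial. Otherwise it computes a nonzero polynomial with probability at least $3/4$. Testing whether an arithmetic circuit over the integers computes the zero polynomial is in coRP [12]. □

## 7 Succinct Hitting Sets

Lemma 1 does not require multilinearity, and this gives it a use outside planning. Let $N=2^L$. A *read-once oblivious algebraic branching program* (ROABP) of width $W$, in the order $x_0,\ldots,x_{N-1}$, is an expression
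$$f=\alpha\,C_0(x_0)\,C_1(x_1)\cdots C_{N-1}(x_{N-1})\,\beta,$$
where each $C_t$ is a $W\times W$ matrix of univariate polynomials.

Regard $(x_t)$ as the coefficient vector of a multilinear polynomial in $L$ variables, with the monomials in lexicographic order. Forbes, Shpilka and Volk [10] call a hitting set *succinct* if it consists of coefficient vectors of polynomials that are easy to compute. Their goal is complexity polylogarithmic in the size of the program to be hit. For ROABPs of width $W$ in this order, they obtained coefficient vectors of ROABPs of width $W^2$ [10, Corollary 7.7]. We reduce this width to $\log W+L+1$.

**Theorem 4** *Let $\mathbf K$ be an infinite field. Let $f\ne0$ be computed over $\mathbf K$ by an ROABP of width $W$, of any degree, in the order $x_0,\ldots,x_{N-1}$. Put $k=\lfloor\log(W(N+1))\rfloor$. Then $f$ is nonzero at the coefficient vector of some polynomial*
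$$e_1^{\mathsf T}(A_{1,0}+y_1A_{1,1})\cdots(A_{L,0}+y_LA_{L,1})\,v,$$
*where the $A_{j,b}$ are $k\times k$ matrices and $v\in\mathbf K^k$. Here $x_t$, for $t=\sum_jb_j2^{j-1}$, is the coefficient of $y_1^{b_1}\cdots y_L^{b_L}$.*

**Proof** We construct nonzero polynomials $F_j$ on $(\mathbf K^k)^{N/2^j}$ whose rank at every cut is at most $W$. Begin with
$$F_0(z_0,\ldots,z_{N-1})=f(e_1^{\mathsf T}z_0,\ldots,e_1^{\mathsf T}z_{N-1}).$$

Given $F_{j-1}$, group its arguments in consecutive pairs. This gives a polynomial in vectors from $\mathbf K^{2k}$ whose ranks sum to at most $W(N+1)<2^{k+1}$. By Lemma 1, it is nonzero on some subspace of dimension at most $k$. Write that subspace as the image of a linear map $z\mapsto(A_{j,0}z,A_{j,1}z)$ on $\mathbf K^k$, and set
$$F_j(z_0,z_1,\ldots)=F_{j-1}(A_{j,0}z_0,\,A_{j,1}z_0,\,A_{j,0}z_1,\,A_{j,1}z_1,\ldots).$$
This polynomial is nonzero, and its ranks are still at most $W$.

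Finally choose $v$ with $F_L(v)\neq0$. Unwinding the definitions shows that $F_L(v)$ is the value of $f$ at the point $x_t=e_1^{\mathsf T}A_{1,b_1}\cdots A_{L,b_L}v$. □

A logarithmic dependence on $W$ is necessary. Arrange the coefficients of a polynomial of the form in Theorem 4 as a matrix, with rows indexed by the high half of the digits of $t$ and columns by the low half. This matrix has rank at most $k$. If $k<2^{\lfloor L/2\rfloor}$, a minor of order $k+1$ is a nonzero polynomial that vanishes on all such coefficient vectors. It has an ROABP of width at most $2^{k+1}$ in the given order, which reads the rows in turn and remembers the set of columns used.

## 8 Related Work

**Equivalence of Stochastic Models**

The comparison of two sets of tables through the success of plans is due to Dekhtyar, Goldsmith and Pearce [7]. For action sequences it is a succinctly presented instance of the equivalence problem for probabilistic automata. The bound on the length of a shortest witness is classical [18], and Lemma 2 is a graded form of the usual rank argument. Tzeng [20] finds a witness in time polynomial in the number of states, which is exponential in $n$. Proposition 2 shows that no method of finding an action sequence can guarantee a small macro description.

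**Compact Plans**

Giménez and Jonsson [11] and Jonsson [13] use macros to represent exponentially long plans in restricted classes of deterministic domains. Bäckström and Jonsson [4] prove limits on compact representations for general planning. Our theorems ask only for a nonzero difference between two models, and in exchange they hold for every net. The proof of Proposition 2 extends to lotteries the standard count of distinct substrings in a grammar, as used by Charikar et al. [6].

**Polynomial Identity Testing**

The gap of a sequence of lotteries is computed by an algebraic branching program, and the ranks in Definition 4 are those introduced by Nisan [16]. Repeatedly halving the length of a product is the method of Nisan's generator [17] and of the hitting sets of Forbes and Shpilka [9] and Agrawal et al. [1].

Those hitting sets already have seeds of polylogarithmic length. Thus, if an arbitrary program that calculates the lottery for each step is accepted as a plan description, short descriptions follow from earlier work. Theorems 1 and 3 give a stronger structural conclusion: the plan consists of polynomially many subplans that call one another, and in Theorem 3 it is a single action sequence. The closest earlier result of this structural kind that we know is the succinct generator of Forbes, Shpilka and Volk [10]. Its width would be exponential in $n$ here, and Theorem 4 improves that width exponentially.

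Lemma 3 is in the spirit of the rank concentration of Agrawal, Saha and Saxena [2] and the cone-closed bases of Forbes, Ghosh and Saxena [8]. Its last step is a fooling-set argument. Lemma 1 can be read as a lower bound for every nonzero polynomial that vanishes on matrices of low rank. Andrews and Forbes [3] prove lower bounds of that type in other circuit models, by reduction to the determinant. To our knowledge, the exact inequality of Lemma 1 is new.

Bogdanov and Wee [5] conjectured, in effect, that a nonzero noncommutative branching program is nonzero on some matrices whose dimension is logarithmic in its size. This would be an analogue of Theorem 1 for finite-state controllers in place of macros. Lu [15] has recently constructed explicit matrix hitting points for such programs. We do not prove the conjecture.

## 9 Discussion

For exact equivalence at a given horizon, allowing arbitrarily complicated plans adds no distinguishing power beyond that of randomized macro plans of polynomial size. For action sequences, one plan drawn in advance represents them all. At positive tolerance the permitted description size does matter, as Proposition 2 shows. A small plan can still be hard to evaluate, so our theorems do not give an efficient equivalence test for general nets. Section 6 describes one class in which they do.

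Two questions remain open. Theorem 3 excludes finitely many values of $\varepsilon$, and Proposition 2 shows that $\varepsilon=1$ can be one of them. We do not know whether deterministic macro plans of polynomial size suffice for all stochastic nets whose transition matrices are nonsingular. We also do not know whether Theorem 4 extends to branching programs that read their variables in an arbitrary order.

## References

[1] M. Agrawal, R. Gurjar, A. Korwar, and N. Saxena. Hitting-sets for ROABP and sum of set-multilinear circuits. *SIAM Journal on Computing*, 44(3), 2015. arXiv:1406.7535.

[2] M. Agrawal, C. Saha, and N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. In *Proc. STOC*, 2013.

[3] R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: Proving and using lower bounds for polynomial ideals. In *Proc. STOC*, 2022.

[4] C. Bäckström and P. Jonsson. Algorithms and limits for compact plan representations. *Journal of Artificial Intelligence Research*, 44:141–177, 2012.

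[5] A. Bogdanov and H. Wee. More on noncommutative polynomial identity testing. In *Proc. IEEE Conference on Computational Complexity*, 2005.

[6] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, and A. Shelat. The smallest grammar problem. *IEEE Transactions on Information Theory*, 51(7):2554–2576, 2005.

[7] A. Dekhtyar, J. Goldsmith, and J. L. Pearce. When plans distinguish Bayes nets. Manuscript of December 31, 2001.

[8] M. A. Forbes, S. Ghosh, and N. Saxena. Towards blackbox identity testing of log-variate circuits. In *Proc. ICALP*, 2018.

[9] M. A. Forbes and A. Shpilka. Quasipolynomial-time identity testing of non-commutative and read-once oblivious algebraic branching programs. In *Proc. FOCS*, 2013. arXiv:1209.2408.

[10] M. A. Forbes, A. Shpilka, and B. L. Volk. Succinct hitting sets and barriers to proving algebraic circuits lower bounds. In *Proc. STOC*, 2017. Full version: arXiv:1701.05328.

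[11] O. Giménez and A. Jonsson. The complexity of planning problems with simple causal graphs. *Journal of Artificial Intelligence Research*, 31:319–351, 2008.

[12] O. H. Ibarra and S. Moran. Probabilistic algorithms for deciding equivalence of straight-line programs. *Journal of the ACM*, 30(1):217–228, 1983.

[13] A. Jonsson. The role of macros in tractable planning. *Journal of Artificial Intelligence Research*, 36:471–511, 2009.

[14] D. Kozen. Lower bounds for natural proof systems. In *Proc. FOCS*, 1977.

[15] Z. Lu. Explicit matrix hitting points for noncommutative algebraic branching programs. arXiv:2610.37677, 2026.

[16] N. Nisan. Lower bounds for non-commutative computation. In *Proc. STOC*, 1991.

[17] N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4):449–461, 1992.

[18] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

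[19] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4):701–717, 1980.

[20] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2):216–227, 1992.
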